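# A First-Moment Threshold for Extrapolation in Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In Extrap-SGD, each worker evaluates its gradient at a point extrapolated along its own previous gradient. The existing guarantee for this method forces the extrapolation step $\hat\gamma$ to vanish with the learning rate $\gamma$. We determine, for least squares, how large a fixed $\hat\gamma$ can be. The threshold is $\hat\gamma\rho_1=1$, where $\rho_1$ is the growth rate of the expected norm of a product of local mini-batch Hessians. On noiseless problems whose features have a regular density, all sufficiently small learning rates converge almost surely below the threshold, and all of them diverge almost surely above it. This holds for every momentum factor and every number of workers, including one. The threshold differs from those given by full-batch stability, by mean-square stability, and by the Lyapunov exponent of the extrapolation step. As a consequence, lowering the learning rate can turn convergence into exponential divergence.

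## 1 Introduction

Large models are trained by data-parallel Stochastic Gradient Descent (SGD), and the usual cure for an unstable run is a smaller learning rate. To improve training at large batch sizes, Lin et al. (2020) introduced Extrap-SGD. Each worker moves by $\hat\gamma$ along its previous local gradient before computing the next one. The averaged gradient then enters a Nesterov update with learning rate $\gamma$ and momentum $u$.

Their convergence theorem requires $\hat\gamma\le u^2\gamma/(1-u)^2$. It allows no extrapolation without momentum, and less and less as the learning rate decays. They also report that most of the method's advantage disappears after the decay. It is therefore natural to keep $\hat\gamma$ fixed and ask: *Which extrapolation steps can be stabilized by a small learning rate? Is a smaller learning rate always safer?*

There are three natural guesses. The noiseless method needs $\hat\gamma\lambda_{\max}<1$. One might also require the extrapolation, run at a frozen model, to be stable in mean square, or only almost surely. We show that none of these is the answer. The contributions are:

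- **An exact threshold.** Extrap-SGD converges for all small $\gamma$ if $\hat\gamma\rho_1<1$ (Theorem 4.1). It diverges almost surely for all small $\gamma$ if $\hat\gamma\rho_1>1$ (Theorem 4.2).
- **The rate of divergence.** When the frozen extrapolation is itself stable, the iterates grow at the exponential rate $\gamma^{\alpha+o(1)}$ for an explicit $\alpha\in(0,1)$.
- **Consequences for tuning.** For Gaussian features with covariance $\Sigma$, $\rho_1$ is of order $\lambda_{\max}+\|\Sigma\|_F/\sqrt B$, where $B$ is the *local* batch size. We also give a problem on which $\gamma=0.1$ converges and every sufficiently small $\gamma$ diverges.

## 2 Related Work

**Extragradient methods with two step sizes.** Extrapolation from the past is the standard single-gradient substitute for the extragradient method (Gidel et al., 2019). Hsieh et al. (2020, 2022) stabilize stochastic extragradient and optimistic methods by taking the update step much smaller than the extrapolation step, and the later paper covers multiplicative noise. These works and Lin et al. (2020) are the closest to ours. They treat broader problem classes, and give sufficient conditions based on Lipschitz constants and second moments.

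**Stability of minima.** Wu et al. (2018) and Ma & Ying (2021) study moment stability of SGD, and Wu et al. (2022) deduce a Frobenius-norm bound on the Hessian. Sharma et al. (2026) give mean-square criteria for outer momentum with several workers. Chemnitz & Engel (2024) show that almost sure stability of SGD is decided by the sign of a Lyapunov exponent. We determine that sign for Extrap-SGD. Small steps stabilize linear stochastic approximation under suitable moment conditions (Durmus et al., 2021), and extrapolation can violate such conditions even on Gaussian data.

**Heavy tails and products of random matrices.** Random linear recursions have power-law tails (Kesten, 1973; Goldie, 1991). In SGD these tails become lighter as the learning rate decreases (Gürbüzbalaban et al., 2021), whereas here they are set by $\hat\gamma$. Symmetry of such tails is studied by Guivarc'h & Le Page (2016), and the regeneration method we use follows Alsmeyer & Mentemeier (2012).

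A fractional power law for a Lyapunov exponent was predicted by Derrida & Hilhorst (1983) and proved by Genovese et al. (2017) for $2\times2$ matrices with nonnegative entries. There the perturbation can only increase the exponent. Here it is a descent step, and its sign is the main difficulty. First moments also appear in the large-population limit of coupled maps (Takeuchi et al., 2011; Velasco et al., 2021). Our results take no such limit.

## 3 Extrapolation on Least Squares

**Problem Setting and Notation.** We minimize $f(x)=\frac12\mathbb E(a^\top x-y)^2$ over $\mathbb R^d$ and place the minimizer at the origin. A mini-batch of $B$ independent examples has gradient $Hx+\xi$, where

$$H=\frac1B\sum_{i=1}^Ba_ia_i^\top,\qquad \mathbb EH=\Sigma,\qquad \mathbb E\xi=0,\qquad \mathbb E|\xi|^2=\sigma^2 .$$

We write $\lambda_{\max}=\|\Sigma\|$. The case $\sigma=0$ is the usual linearized model of an interpolating minimum.

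### 3.1 The Algorithm

Worker $k\in\{1,\dots,K\}$ draws an independent batch $(H_t^k,\xi_t^k)$ at step $t$. With $u\in[0,1)$, $v_0=0$ and $g_{-1}^k=0$, Extrap-SGD reads

$$
\begin{aligned}
z_t^k&=x_t+uv_t-\hat\gamma g_{t-1}^k, & g_t^k&=H_t^kz_t^k+\xi_t^k,\\
v_{t+1}&=uv_t-\gamma\bar g_t, & x_{t+1}&=x_t+v_{t+1}.
\end{aligned}\tag{1}
$$

A bar denotes the average over workers.

### 3.2 Moment Sharpness

At $\gamma=0$ the model is frozen, and each worker iterates $z\mapsto x-\hat\gamma(Hz+\xi)$. This loop multiplies mini-batch Hessians together. For independent copies $H_1,H_2,\dots$ of $H$, define

$$\rho_p=\lim_{n\to\infty}\big(\mathbb E\|H_n\cdots H_1\|^p\big)^{1/(np)},\qquad 0<p\le2 .$$

By submultiplicativity the limit exists and is also an infimum. The function $\rho_p$ is nondecreasing, $p\log\rho_p$ is convex, and $\rho_1\ge\lambda_{\max}$ by Jensen's inequality. We put $\rho_0=\lim_{p\downarrow0}\rho_p$. If $\hat\gamma\rho_0<1$, the frozen loop forgets its initial state almost surely.

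## 4 Theoretical Analysis of Extrap-SGD with Small Learning Rates

**Assumption 1 (Finite Variance).** $\Sigma\succ0$, $\mathbb E\|H\|^2<\infty$ and $\sigma<\infty$.

**Assumption 2 (Regular Features).** $d\ge2$, and $a$ has a density $\varphi$ with $c\,\mathbf 1_{\{|a|\le c\}}\le\varphi(a)\le Ce^{-c|a|^2}$ for some $c,C>0$.

Assumption 1 covers every finite training set, after restriction to the span of the features. Assumption 2 covers nondegenerate Gaussians and their finite mixtures, and is used only for divergence.

### 4.1 Convergence below the Threshold

**Theorem 4.1 (Convergence of Extrap-SGD).** *Under Assumption 1, suppose $\hat\gamma\rho_1<1$. Then $\hat\gamma\rho_p<1$ for some $p\in(1,2]$. For each such $p$ there are $c,C,\gamma_0>0$, independent of $K$, such that for all $0<\gamma\le\gamma_0$,*

$$\big(\mathbb E|x_t|^p\big)^{1/p}\le C(1-c\gamma)^t|x_0|+C\sigma\Big(\frac\gamma K\Big)^{1-1/p}.$$

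*In particular, if $\sigma=0$ then $x_t\to0$ exponentially fast, almost surely.*

The proof is in Appendix A. There is no upper bound on the ratio $\hat\gamma/\gamma$. If $\hat\gamma\rho_2<1$, the limiting squared error is $O(\sigma^2\gamma/K)$, which is a linear speedup.

### 4.2 Divergence above the Threshold

**Theorem 4.2 (Divergence of Extrap-SGD).** *Under Assumption 2, suppose $\sigma=0$ and $\hat\gamma\rho_1>1$. For every $K\ge1$ and $u\in[0,1)$ there is $\gamma_0>0$ such that, for all $0<\gamma\le\gamma_0$ and $x_0\ne0$,*

$$\Lambda_t:=\frac1t\log\big(|x_t|+|x_{t-1}|\big)\quad\text{satisfies}\quad\liminf_{t\to\infty}\Lambda_t>0\quad\text{almost surely}.$$

*Suppose also that $\hat\gamma\rho_0<1$, and let $\alpha\in(0,1)$ solve $\hat\gamma\rho_\alpha=1$. For $0<p<\alpha<q<1$ there are $c,C>0$ such that, for all sufficiently small $\gamma$, almost surely*

$$c\gamma^q\le\liminf_{t\to\infty}\Lambda_t\le\limsup_{t\to\infty}\Lambda_t\le C\gamma^p .$$

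The proof is in Appendix B, and the idea is as follows. The loop produces rare bursts with tail index $\alpha$. About once in $\gamma^{-\alpha}$ steps, a burst moves the model by an amount comparable to its norm. Descent needs about $1/\gamma$ steps for the same effect, so the bursts dominate when $\alpha<1$.

This does not yet imply divergence, since a burst can also move the model toward the minimum. We show that large bursts have asymptotically symmetric signs. Their mean effect on the logarithm of the norm is then at least a positive multiple of

$$\int_{\mathbb R}\log|1-t|\,\frac{\alpha\,dt}{|t|^{1+\alpha}}=\pi\cot\frac{\pi\alpha}2,\tag{2}$$

which is positive for all $\alpha\in(0,1)$. Symmetry is essential here, because the integral over $t>0$ alone is negative for $\alpha\in(\frac12,1)$.

### 4.3 The Size of the Threshold

**Proposition 4.3 (Values of $\rho_1$).**

*(a) For $B=1$, $\rho_1$ is the norm of the integral operator with kernel $|a^\top a'|$ on $L^2$ of the feature distribution. For $N$ examples, this is the top eigenvalue of the matrix $(|a_i^\top a_j|/N)_{ij}$.*

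*(b) For $a\sim\mathcal N(0,\Sigma)$,*

$$\max\Big\{\lambda_{\max},\frac{\|\Sigma\|_F}{9\sqrt B}\Big\}\le\rho_1\le\rho_2\le\Big(\big(1+\tfrac1B\big)\lambda_{\max}^2+\tfrac1B\|\Sigma\|_F^2\Big)^{1/2}.$$

The proof is in Appendix C. At small learning rates, mini-batch SGD is stable at every minimum of this model. With Gaussian features, Extrap-SGD rejects those with $\|\Sigma\|_F>9\sqrt B/\hat\gamma$, whatever the number of workers. This is one precise sense in which it avoids sharp minima.

**Remark 4.4.** Reusing the past gradient has a cost. Take $u=0$, $K=1$ and $\sigma=0$, and extrapolate instead with a fresh independent batch $H'$, so that $x^+=x-\gamma H(x-\hat\gamma H'x)$. Then

$$\mathbb E|x^+|^2=|x|^2-2\gamma x^\top\Sigma(I-\hat\gamma\Sigma)x+O(\gamma^2)|x|^2,$$

so every $\hat\gamma<1/\lambda_{\max}$ is admissible. For isotropic Gaussian features and $B\le d$, reuse shrinks this range by a factor of order $\sqrt{d/B}$.

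**Remark 4.5.** Lin et al. (2020) suggest setting $\hat\gamma$ to the learning rate of small-batch SGD. Suppose that SGD is mean-square stable at this rate, that is, $\mathbb E(I-\hat\gamma H)^{\otimes2}\prec I$. Then $\hat\gamma\,\mathbb EH^{\otimes2}\prec\Sigma\otimes I+I\otimes\Sigma$. Since $\rho_2^2\le\|\mathbb EH^{\otimes2}\|$, we obtain $(\hat\gamma\rho_2)^2<2\hat\gamma\lambda_{\max}$. Their choice then lies below the threshold whenever $\hat\gamma\lambda_{\max}\le\frac12$.

## 5 Examples

**Four different thresholds.** Let $a\sim\mathcal N(0,I_3)$ and $B=1$. Rotation invariance gives $\rho_p^p=\mathbb E|He_1|^p=\mathbb E|a|^{2p}/(p+1)$.

| Property | Threshold for $\hat\gamma$ |
|---|---|
| Frozen loop is mean-square stable | $1/\rho_2=1/\sqrt5\approx0.45$ |
| **Extrap-SGD converges for small $\gamma$** | $1/\rho_1=\mathbf{2/3}$ |
| Full-batch method converges for small $\gamma$ | $1/\lambda_{\max}=1$ |
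| Frozen loop is almost surely stable | $1/\rho_0\approx1.31$ |

For $\frac23<\hat\gamma<1$ and small $\gamma$, the loop is stable and $\mathbb Ex_t\to0$, yet almost every run diverges.

**A smaller learning rate can be worse.** Let $K=B=1$, $u=0$, $\sigma=0$ and $\hat\gamma=0.8$. Take $a=\sqrt S\,G$ with $G\sim\mathcal N(0,I_3)$. The independent scale $S$ equals $10^6$ with probability $10^{-6}$, and $1/400$ otherwise. Then $\rho_1=\frac32\mathbb ES>\frac32$, so all sufficiently small learning rates diverge by Theorem 4.2.

Now take $\gamma=0.1$ and $V_t=|x_t|^2+|g_{t-1}|^2$. We have $\mathbb E[H^2\mid S]=5S^2I$, $|z_t|^2\le2V_t$ and $-2x_t^\top z_t\le|g_{t-1}|^2-|x_t|^2$. Hence

$$\mathbb E[V_{t+1}\mid\text{past},S_t]\le(1-\gamma S_t)|x_t|^2+\gamma S_t|g_{t-1}|^2+20S_t^2V_t\le m(S_t)V_t,$$

where $m(1/400)=1-1/8000$ and $m(10^6)=22\cdot10^{12}$. Since $\mathbb E\log m(S)<0$, the products $\prod_{j<t}m(S_j)$ are almost surely summable. Conditioning on the sequence $(S_j)$ shows that $x_t\to0$ almost surely.

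## 6 Conclusion

On least squares, a small learning rate stabilizes Extrap-SGD when $\hat\gamma\rho_1<1$ and makes it diverge when $\hat\gamma\rho_1>1$. The threshold depends on the local batch size, but not on the momentum or the number of workers. The analysis is limited to quadratic losses, leaves the boundary $\hat\gamma\rho_1=1$ open, and gives no explicit $\gamma_0$. The divergence proof uses a feature density and does not cover finite training sets.

# Appendix: Proofs

Throughout, $A=-\hat\gamma H$, with the same indices as $H$, and $\Pi_n=A_n\cdots A_1$. Constants $c,C>0$ may change from line to line. They never depend on $\gamma$, on time, or on the state.

## A Proof of Theorem 4.1

Constants in this section are also independent of $K$, and $\|\cdot\|_p$ is the $L^p$ norm. If $\hat\gamma\rho_1<1$, then $\mathbb E\|\Pi_n\|<1$ for some $n$. Dominated convergence gives $\mathbb E\|\Pi_n\|^p<1$ for $p$ slightly above $1$, and so $\hat\gamma\rho_p<1$.

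**The averaged recursion.** Write $\bar g_t=\Sigma\bar z_t+\bar e_t$ with $e_t^k=(H_t^k-\Sigma)z_t^k+\xi_t^k$. Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$, taking generating functions in (1) gives

$$\sum_tx_t\omega^t=\frac{\big[(1-u\omega)(1+\hat\gamma\lambda\omega)+\gamma\lambda u\omega\big]x_0-\gamma\omega\sum_t\bar e_t\omega^t}{(1-\omega)(1-u\omega)(1+\hat\gamma\lambda\omega)+\gamma\lambda\omega(1+u-u\omega)} .$$

Factor the denominator as $\prod_{i=1}^3(1-\mu_i\omega)$. At $\gamma=0$ the $\mu_i$ are $1$, $u$ and $-\hat\gamma\lambda$, and $\hat\gamma\lambda\le\hat\gamma\rho_1<1$. For small $\gamma$, the first moves to $1-\gamma\lambda/((1-u)(1+\hat\gamma\lambda))+O(\gamma^2)$. The other two stay in a fixed disc of radius less than one. Hence

$$x_t=P_tx_0-\gamma\sum_{j<t}Q_{t-1-j}\bar e_j,\qquad \|P_t\|+\|Q_t\|\le C(1-2c\gamma)^t,$$

for deterministic matrices $P_t,Q_t$ and a constant $c$ that we now fix.

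Ordered by $(j,k)$, the $e_j^k$ are martingale differences. Such differences satisfy $\mathbb E|\sum Y_i|^p\le C\sum\mathbb E|Y_i|^p$ for $1\le p\le2$ (von Bahr & Esseen, 1965, applied to each coordinate). The workers are exchangeable, so

$$\|x_t\|_p\le C(1-2c\gamma)^t|x_0|+C\gamma K^{\frac1p-1}\Big(\sum_{j<t}(1-2c\gamma)^{p(t-j)}\big(\|z_j^1\|_p+\sigma\big)^p\Big)^{1/p}.\tag{3}$$

**The local recursion.** With $\xi_{-1}^k=0$,

$$z_t^k=\sum_{j\le t}A_{t-1}^k\cdots A_j^k\,\big(x_j+uv_j-\hat\gamma\xi_{j-1}^k\big).$$

Each product is independent of the vector it multiplies, and $v_j=x_j-x_{j-1}$ for $j\ge1$. For a fixed $\vartheta\in(\hat\gamma\rho_p,1)$ this gives

$$\|z_t^1\|_p\le C\sum_{j\le t}\vartheta^{t-j}\big(\|x_j\|_p+\sigma\big).\tag{4}$$

Let $\delta=(\gamma/K)^{1-1/p}$ and $\phi_t=(1-c\gamma)^t|x_0|+\sigma\delta$. Suppose $\|x_j\|_p\le R\phi_j$ for all $j<t$. For small $\gamma$, (4) gives $\|z_j^1\|_p\le C(R\phi_j+\sigma)$. Substituting in (3) and summing the geometric series, we obtain

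$$\|x_t\|_p\le C_1(1+\delta R)\phi_t,$$

where $C_1\ge1$ does not depend on $R$. The induction closes with $R=2C_1$ as soon as $2C_1\gamma^{1-1/p}\le1$. The almost sure statement follows from Markov's inequality and the Borel–Cantelli lemma. ∎

## B Proof of Theorem 4.2

Constants may now depend on $K$. As in Lin et al. (2020), we remove the momentum with an auxiliary sequence. Put

$$\eta=\frac\gamma{1-u},\qquad w_t=x_t+\frac{u}{1-u}v_t,\qquad b_t=-\frac{u^2}{1-u}v_t .$$

The state $s_t=(w_t,b_t,z_t^1,\dots,z_t^K)$ obeys the linear recursion

$$w_{t+1}=w_t-\eta\bar g_t,\qquad b_{t+1}=ub_t+u^2\eta\bar g_t,\qquad z_{t+1}^k=w_{t+1}+b_{t+1}+A_t^kz_t^k .\tag{5}$$

When $u=0$ we consider only states with $b=0$.

We call (5) with $\eta=0$ the *frozen* dynamics. A frozen trajectory with $w=0$ is a *burst*, and $\mathbb S$ is the compact set of unit states with $w=0$. The total gradient of a burst started at $s$ is

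$$D_n(s):=\sum_{j<n}\bar g_j=\frac1K\sum_k\sum_{i<n}T_{i,n}^kH_i^k\zeta_i^k,\qquad T_{i,n}^k=\sum_{j=i}^{n-1}A_j^k\cdots A_{i+1}^k,\tag{6}$$

where $\zeta_0^k=z^k$ and $\zeta_i^k=u^ib$ for $i\ge1$. Empty products equal $I$. The matrix $T_{i,n}^k$ depends only on batches later than $i$.

Let $\kappa(p)=(\hat\gamma\rho_p)^p$. This function is log-convex and $\kappa(1)>1$. There are two cases.

- **Case I:** $\hat\gamma\rho_0<1$. Then $\kappa<1$ on $(0,\alpha)$, $\kappa(\alpha)=1$, and $\kappa>1$ on $(\alpha,1]$. Almost surely the sums in (6) converge as $n\to\infty$ and bursts tend to zero, uniformly on $\mathbb S$.
- **Case II:** $\hat\gamma\rho_0\ge1$. Then $\kappa\ge1$ on $(0,1]$.

We need five lemmas.

**Lemma B.1.** *Let $\beta\in\mathbb R$ and $\varepsilon>0$, and let $m,\zeta,m_k,\zeta_k$ be fixed vectors.*

*(a) If $\beta\neq0$, then $\mathbb P\big(|\beta-\sum_km_k^\top H^k\zeta_k|\le\varepsilon|\beta|\big)\le C\varepsilon$.*

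*(b) If $m,\zeta\ne0$, then $\mathbb P\big(|\beta-m^\top H\zeta|\le\varepsilon|m||\zeta|\big)\le C\sqrt\varepsilon$.*

*(c) There are $\delta\in(0,1)$ and a uniform distribution $\nu$ on a centered annulus such that $\mathbb P(\Pi_3y\in\cdot)\ge\delta\nu$ for every unit vector $y$.*

*Proof.* For (a) and (b), the upper bound on $\varphi$ lets us replace the features by isotropic Gaussians at the cost of a constant factor.

In (a), the sum is homogeneous of degree two in the features. It therefore equals $\chi Y$, with $\chi$ chi-squared and independent of $Y$. The claim follows because $\log\chi$ has a bounded density.

In (b), the quadratic form $(a^\top m)(a^\top\zeta)$ has an eigenvalue of modulus at least $|m||\zeta|/2$. Condition on everything except the corresponding coordinate $G$ of one feature. The probability that $G^2$ lies in a given interval of length $\varepsilon$ is at most $C\sqrt\varepsilon$.

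For (c), take $c$ from Assumption 2. The map $a\mapsto a(a^\top y)$ sends $\{|a|<c,\ a^\top y>0\}$ diffeomorphically onto the open ball with center $c^2y/2$ and radius $c^2/2$, with bounded Jacobian. The other $B-1$ features are small with positive probability. Hence, with $R=\hat\gamma c^2/(2B)$, the density of $Ay$ is bounded below on the ball with center $-Ry$ and radius $0.9R$.

Since $\sqrt3/2<0.9$, this ball contains a neighborhood of fixed size of every vector of length $R/2$ within $60^\circ$ of $-y$. As $d\ge2$, three such steps reach every direction. So the density of $\Pi_3y$ is bounded below, uniformly in $y$, on a thin annulus around radius $(R/2)^3$. ∎

**Lemma B.2.** *For $s\in\mathbb S$, unit $e$, $\beta\in\mathbb R$ and $n\ge2$, including $n=\infty$ in Case I,*

$$\mathbb P\big(|\beta-e^\top D_n(s)|\le\varepsilon\big)\le C\varepsilon^{1/6}.$$

*Proof.* The batch $H_0^k$ enters $e^\top D_n$ only through $K^{-1}m^\top H_0^kz^k$, where $m=(T_{0,n}^k)^\top e$. We have $|m|\ge|1+e^\top T_{1,n}^kA_1^ke|$, so Lemma B.1(a) gives $\mathbb P(|m|\le\varepsilon^{1/3})\le C\varepsilon^{1/3}$. By Lemma B.1(b), for $n\ge1$ and $z^k\neq0$,

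$$\mathbb P\big(|\beta-e^\top D_n|\le\varepsilon|z^k|\big)\le C\varepsilon^{1/3}.$$

This proves the claim if some $|z^k|\ge\sqrt\varepsilon$. Otherwise, for small $\varepsilon$, we have $|b|\ge\frac12$ and hence $u>0$. Then $|z_1^1|\ge u/4$ outside an event of probability $C\sqrt\varepsilon$. Apply the last display from time $1$, conditionally on the batches at time $0$. ∎

**Lemma B.3.** *For $p\in(0,1]$ we have $c\,\kappa(p)^n|y|^p\le\mathbb E|\Pi_ny|^p\le C\kappa(p)^n|y|^p$. Moreover, there is a subadditive, $p$-homogeneous function $h_p$ with $c|y|^p\le h_p(y)\le C|y|^p$ and $\mathbb Eh_p(Ay)=\kappa(p)h_p(y)$.*

*Proof.* Let $m_n=\mathbb E\|\Pi_n\|^p$, so that $m_n\ge\kappa(p)^n$. Lemma B.1(c) and the rotation invariance of $\nu$ give $\mathbb E|\Pi_{n+3}y|^p\ge c\,m_n|y|^p$, which yields the lower bound. It also gives $m_{n+j+3}\ge c\,m_nm_j$. Thus $c\,m_{n-3}$ is supermultiplicative, hence at most $\kappa(p)^n$, which yields the upper bound.

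The functions $\kappa(p)^{-n}\mathbb E|\Pi_ny|^p$ are even, subadditive and bounded by $C|y|^p$, so they are equicontinuous. Take $h_p$ to be a limit point of their Cesàro averages. ∎

We say that $Z$ has a *symmetric tail with constant $C_Z$* if $t^\alpha\mathbb P(Z>t)$ and $t^\alpha\mathbb P(Z<-t)$ both tend to $C_Z<\infty$. Constants add under independent sums, and are unchanged by adding a variable with a finite $\alpha$-th moment. The property also passes to limits when the errors $R_J$ satisfy $\sup_tt^\alpha\mathbb P(|R_J|>t)\to0$.

We use two classical results. Let $M>0$ satisfy $\mathbb EM^\alpha=1$ and $\mathbb EM^\alpha\log^+M<\infty$, with $\log M$ non-arithmetic.

- **Goldie (1991, Theorem 2.3).** If $Z$ is independent of $M$ and $\int_0^\infty|\mathbb P(Z>t)-\mathbb P(MZ>t)|\,t^{\alpha-1}dt<\infty$, then $t^\alpha\mathbb P(Z>t)$ has a finite limit.
- **Cramér's estimate (Feller, 1971, Chapter XII).** For independent copies $M_j$, the quantity $t^\alpha\mathbb P(\sup_jM_1\cdots M_j>t)$ has a positive limit.

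**Lemma B.4.** *In Case I, $e^\top D_\infty(s)$ has a symmetric tail with a positive constant, for all $s\in\mathbb S$ and unit $e$. Also $\mathbb P(\|T^k_{i,n}\|>t)\le Ct^{-\alpha}$, uniformly in $n$. In Case II, every burst started in $\mathbb S$ is unbounded with probability at least $\frac12$.*

*Proof.* **Regeneration.** Consider the chain $y_n=\Pi_ny_0$. By Lemma B.1(c), we can build it in blocks of three steps. In each block an independent coin succeeds with probability $\delta$. On success, $y_{3j+3}=|y_{3j}|\,W$ with a fresh $W\sim\nu$. On failure the endpoint is drawn from the residual law. The intermediate values are then drawn given the endpoints.

Let $\tau$ be the end of the first successful block, and put $M=|y_{\tau-3}|>0$. The chain $(y_{\tau+n}/M)_{n\ge0}$ starts from $\nu$ and is independent of $M$. If $y_0\sim\nu$, the successive multipliers $M_1,M_2,\dots$ are i.i.d. Their law has an absolutely continuous part, since $M=|y_0|$ when $\tau=3$.

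**Case I, one loop.** Put $h=h_\alpha$. By Lemma B.3,

$$\mathbb E[h(y_3);\tau>3\mid y_0]=h(y_0)-\delta|y_0|^\alpha\,\mathbb Eh(W)\le(1-c)h(y_0).$$

The ratio $h(y_3)/h(y_0)$ has uniformly bounded moments. So the same contraction holds, with $c/2$, for $h^{\alpha'/\alpha}$ and some $\alpha'\in(\alpha,1)$. Consequently

$$\mathbb E\sum_{n<\tau}|y_n|^{\alpha'}\le C\,\mathbb E|y_0|^{\alpha'}.\tag{7}$$

Now let $y_0\sim\nu$. The sequence $h(y_{3j})$ is a martingale, and $\mathbb E[h(y_{3j});\tau>3j]\to0$. Optional stopping gives $\mathbb Eh(y_\tau)=\mathbb Eh(y_0)$, that is, $\mathbb EM^\alpha=1$. By (7), $\mathbb EM^{\alpha'}<\infty$.

Put $T=\sum_{n\ge0}\Pi_n$ and $Z=e^\top Ty_0$. The law of $Z$ is symmetric, because $\nu$ is. Moreover $Z=Q+MZ'$, where $Z'$ is a copy of $Z$ independent of $M$, and $\mathbb E|Q|^{\alpha'}<\infty$ by (7). The integral in Goldie's theorem is at most

$$\alpha^{-1}\mathbb E\big|Z_+^\alpha-(MZ')_+^\alpha\big|\le\alpha^{-1}\mathbb E|Q|^\alpha<\infty .$$

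So $Z$ has a symmetric tail.

Its constant is positive. By Cramér's estimate, $|y_n|$ exceeds a large level $t$ at some time with probability at least $ct^{-\alpha}$. At the first such time, apply Lemma B.2 with $K=1$ and $b=0$ to the rest of the sum. It gives $|Z|\ge ct$ with conditional probability at least $\frac12$.

For a fixed $y_0=y\ne0$, the same decomposition and dominated convergence show that $e^\top Ty$ has a symmetric tail with constant $C_Z\mathbb EM^\alpha>0$. In particular, $\mathbb P(\|T\|>t)\le Ct^{-\alpha}$. A partial sum of $T$ equals $T-T'\Pi_n$, where $T'$ is a copy of $T$ independent of $\Pi_n$. Since $\mathbb E\|\Pi_n\|^\alpha\le C$, the bound for $T^k_{i,n}$ follows.

**Case I, all workers.** For one worker, the terms $i\le J$ of (6) sum to $T_{J,\infty}^kH_J^kz_J^k$ plus a variable with all moments finite. The matrix $T_{J,\infty}^k$ is independent of $H_J^kz_J^k$. By dominated convergence, the $e$-component of this sum has a symmetric tail.

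Let $\bar u=(1+u)/2$. A union bound with thresholds $(1-\bar u)\bar u^it$ shows that the terms $i>J$ have total norm above $t$ with probability at most $Ct^{-\alpha}\sum_{i>J}(u/\bar u)^{i\alpha}$. Let $J\to\infty$ and sum over the workers, which are independent in a burst. This shows that $e^\top D_\infty(s)$ has a symmetric tail.

For positivity, choose $(i,k)$ with $\zeta_i^k\neq0$ and $i$ minimal. Replace $H_i^k$ by an independent copy $H'$. This preserves the law of $e^\top D_\infty$ and changes its value by $K^{-1}e^\top T_{i,\infty}^k(H'-H_i^k)\zeta_i^k$. The change has a positive tail constant, so $e^\top D_\infty$ has one too.

**Case II.** For small $p>0$ we have $\mathbb E[|y_3|^p;\tau>3\mid y_0]\le(1-\delta/2)|y_0|^p$. Hence (7) holds with exponent $p$. Let $y_0\sim\nu$ and suppose $\mathbb E\log M<0$. Then $\mathbb EM^p<1$ for small $p$, and summing over regeneration cycles gives $\sum_n\mathbb E|y_n|^p<\infty$. This contradicts Lemma B.3, because $\kappa(p)\ge1$.

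Thus $\sum_j\log M_j$ is a nondegenerate random walk with nonnegative mean, and it is unbounded above. It follows that $\sup_n|\Pi_ny|=\infty$ almost surely for every $y\ne0$. Now resample $H_i^k$ as in Case I. The two bursts have the same law and their difference is almost surely unbounded, which proves the claim. ∎

The next lemma says that a small burst increases the expected logarithm of the norm.

**Lemma B.5.** *In Case I there are $c_0,r_0\in(0,1]$ such that, for all $s\in\mathbb S$ and unit $e$:*

*(a) $\mathbb E\big[\log^2|1-re^\top D_n(s)|\,;\ |1-re^\top D_n(s)|<\tfrac12\big]\le Cr^\alpha$ for $0<r\le1$ and $n\le\infty$;*

*(b) $\mathbb E\log|1-re^\top D_\infty(s)|\ge c_0r^\alpha$ for $0<r\le r_0$.*

*Proof.* (a) By Fatou's lemma it suffices to treat finite $n$. We reveal the batches in reverse order. Let $\mathcal G_i$ be generated by the batches at times $\ge i$, and set

$$X_i=\frac rK\sum_ke^\top T_{i,n}^kH_i^k\zeta_i^k,\qquad\beta_i=1-\sum_{i\le j<n}X_j .$$

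Then $\beta_0=1-re^\top D_n$. Lemma B.1(a) gives $\mathbb P(|\beta_i|\le\varepsilon|\beta_{i+1}|\mid\mathcal G_{i+1})\le C\varepsilon$. Therefore

$$L_i:=\log2+\sum_{j\le i}\log^+|\beta_{j+1}/\beta_j|\quad\text{satisfies}\quad\mathbb E[L_i^4\mid\mathcal G_{i+1}]\le C(i+1)^4 .$$

Let $\varepsilon_i=(1-\bar u)\bar u^i/2$, so that $\sum_i\varepsilon_i=\frac12$. If $|\beta_0|<\frac12$, there is a largest $i$ with $|X_i|>\varepsilon_i$. For this $i$ we have $|\beta_{i+1}|\ge\frac12$, and hence $|\log|\beta_0||\le L_i$.

Put $Y_i=ru^i\varepsilon_i^{-1}\max_k\|T_{i,n}^k\|$. By Markov's inequality, $\mathbb P(|X_i|>\varepsilon_i\mid\mathcal G_{i+1})\le C\min(1,Y_i)^2$. The conditional Cauchy–Schwarz inequality, Lemma B.4 and $\alpha<1$ now give

$$\mathbb E[L_i^2;|X_i|>\varepsilon_i]\le C(i+1)^2\,\mathbb E\min(1,Y_i)\le C(i+1)^2r^\alpha(u/\bar u)^{i\alpha}.$$

Summing over $i$ proves (a).

(b) By compactness, it suffices to show that $r^{-\alpha}\mathbb E\log|1-Z|$, with $Z=re^\top D_\infty(s)$, has a positive limit along every sequence with $r\to0$ and $(e,s)\to(e_*,s_*)$.

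The map $D_\infty$ is linear, so Lemma B.4 gives $\mathbb P(\|D_\infty\|>t)\le Ct^{-\alpha}$. Also $|e^\top D_\infty(s)-e_*^\top D_\infty(s_*)|\le o(1)\|D_\infty\|$. Let $C_*>0$ be the tail constant at $(e_*,s_*)$. Then for every $t>0$,

$$r^{-\alpha}\mathbb P(\pm Z>t)\to C_*t^{-\alpha},\qquad r^{-\alpha}\mathbb P(|Z|>t)\le Ct^{-\alpha}.$$

By the second bound, the events $|Z|\le\varepsilon$ and $|Z|\ge1/\varepsilon$ contribute at most $C\varepsilon^{1-\alpha}$ and $C\varepsilon^\alpha\log(1/\varepsilon)$ to $r^{-\alpha}\mathbb E|\log|1-Z||$. By (a), the event $|1-Z|<\varepsilon$ contributes at most $C/\log(1/\varepsilon)$. Elsewhere the integrand is bounded and continuous. Letting $\varepsilon\to0$,

$$r^{-\alpha}\mathbb E\log|1-Z|\ \to\ C_*\alpha\int_0^\infty\frac{\log|1-t^2|}{t^{1+\alpha}}\,dt=C_*\pi\cot\frac{\pi\alpha}2>0 .$$

The last identity is (2). It follows from the standard integral $\int_0^\infty\log|1-t|\,t^{-1-\mu}dt=\frac\pi\mu\cot\pi\mu$ at $\mu=\alpha/2$. ∎

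### B.1 Main proof of Theorem 4.2

Fix $q\in(0,1)$ with $\kappa(q)>1$. In Case I, any $q\in(\alpha,1)$ will do. Lemma B.1(a), applied to (5), gives for every state with $w_t\neq0$ and every $\eta$

$$\mathbb P\big(|w_{t+1}|\le\varepsilon|w_t|\ \big|\ \text{past}\big)\le C\varepsilon .\tag{8}$$

So $w_t$ never vanishes, and the negative part of $\log(|w_n|/|w_0|)$ has $L^2$ norm at most $Cn$.

Define the relative size $r=\eta|s|/|w|\ge\eta$ and the potential

$$\Phi(s)=\log|w|+U(r),\qquad U(r)=\begin{cases}\theta r^q,&r\le r_0,\\-L,&r>r_0.\end{cases}$$

In Case I, take $r_0$ from Lemma B.5 and $\theta=c_0/2$. The constant $L$ is chosen in Step 1. In Case II, take $r_0=\theta=1$ and $L=0$.

We prove a drift condition with a state-dependent horizon, in the spirit of Meyn & Tweedie (1994).

**Claim.** *For all small $\eta$ and every state $s$ with $w\ne0$, there are a horizon $n\le C$ and a function $\Delta$ of the first $n$ rounds of batches such that*

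$$\Delta\le\Phi(s_n)-\Phi(s),\qquad\mathbb E\Delta\ge c\eta^q,\qquad\mathbb E\Delta^2\le C .$$

By homogeneity, assume $|s|=1$. Let $e=w/|w|$, and let $D_n^\eta=\sum_{j<n}\bar g_j$ under (5). Then

$$\frac{|w_n|}{|w_0|}=r\,|e/r-D_n^\eta|,\qquad r_n=\frac{|s_n|}{|e/r-D_n^\eta|}.\tag{9}$$

We use the following compactness argument. Fix $r_*>0$ and $n$. Any sequence of states with $r\ge r_*$ and $\eta\to0$ has a subsequence along which $(1/r,e,s)$ converges. The limiting state lies in $\mathbb S$, because $|w|\le\eta/r_*$. The pair $(D_n^\eta,s_n)$ is polynomial in $(\eta,s)$, so it converges almost surely to its value for the limiting burst.

In Case I, bursts tend to zero. With (9) and Lemma B.2, this gives

$$\lim_{n\to\infty}\ \limsup_{\eta\to0}\ \sup_{s:\,r\ge r_*}\mathbb P(r_n>r_0)=0.\tag{10}$$

**Step 1: Case I, $r>r_0$.** By (10), there is a fixed $n$ with $\mathbb P(r_n\le r_0)\ge\frac12$ for all small $\eta$. Take

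$$\Delta=L\,\mathbf 1_{\{r_n\le r_0\}}-\log^+(|w_0|/|w_n|).$$

By (8), $\mathbb E\Delta\ge L/2-Cn$. Fix $L$ so that this is at least $1$.

**Step 2: both cases, small $r$.** Consider first the frozen dynamics from any unit state. Resampling $A_j^k$ changes $z_\ell^k$ by $A_{\ell-1}^k\cdots A_{j+1}^k(A'-A_j^k)z_j^k$. Hence Lemma B.3 gives

$$2\,\mathbb E|z_\ell^k|^q\ge c\,\kappa(q)^\ell\,\mathbb E|z_j^k|^q\qquad(j\le2<\ell).$$

The continuous function $\sum_k\sum_{j\le2}\mathbb E|z_j^k|^q$ vanishes only if all $z^k=0$ and $w+ub=w+u^2b=0$, which forces $s=0$. It is therefore bounded below on the unit sphere. We can thus fix $\ell$ with $\mathbb E|s_\ell|^q\ge4$ for the frozen dynamics.

Let $X=C\prod_{j<\ell}\big(1+\sum_k\|H_j^k\|\big)$, which has all moments finite. For $\eta\le1$, the true and frozen values of $s_\ell$ differ by at most $\eta X$. Hence the true dynamics satisfies $\mathbb E|s_\ell|^q\ge3$ for small $\eta$. It also satisfies $|s_\ell|\le X$ and $|w_\ell-w_0|\le rX|w_0|$.

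Let $r\le r_0$. On the event $E=\{rX\le r_0/2\}$ we have

$$\log(|w_\ell|/|w_0|)\ge-2rX,\qquad\tfrac23r|s_\ell|\le r_\ell\le r_0 .$$

Also $\mathbb P(E^c)\le Cr^2$. By (8) and the Cauchy–Schwarz inequality, all terms arising on $E^c$ are $O(r)$. So $\Delta=\Phi(s_\ell)-\Phi(s)$ satisfies

$$\mathbb E\Delta\ge\tfrac23\theta r^q\,\mathbb E|s_\ell|^q-\theta r^q-Cr\ge\theta r^q-Cr .$$

Since $q<1$, we can fix $r_1\in(0,r_0]$ such that $\mathbb E\Delta\ge\theta r^q/2\ge\theta\eta^q/2$ for all $r\le r_1$. The bound on $\mathbb E\Delta^2$ follows from (8) and $|w_\ell|\le(1+X)|w_0|$.

**Step 3: Case I, $r_1\le r\le r_0$.** Take

$$\Delta=\log(|w_n|/|w_0|)-L\,\mathbf 1_{\{r_n>r_0\}}-\theta r^q .$$

For fixed $n$, (8) makes the negative part of the first term uniformly integrable. By (9), compactness and Fatou's lemma, the lower limit of its mean as $\eta\to0$ is at least $\mathbb E\log|1-re^\top D_n(s)|$, evaluated at the limiting parameters.

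Next let $n\to\infty$, again along convergent parameters. Lemma B.5(a) justifies a second use of Fatou's lemma, and Lemma B.5(b) bounds the limit below by $c_0r^\alpha$. The second term of $\Delta$ vanishes in the limit by (10), and $\theta r^q\le c_0r^\alpha/2$. So for some fixed $n$ and all small $\eta$, we have $\mathbb E\Delta\ge c_0r_1^\alpha/4$ uniformly over these states. The second moment is bounded as in Step 2.

**Step 4: Case II, $r\ge r_1$.** Let $R$ be large. By Lemma B.4 and compactness, there is $n$ such that every burst from $\mathbb S$ exceeds norm $R$ by time $n-2$ with probability at least $\frac13$. Apply Lemma B.2 at the first such time. For every $\beta$ and unit $e$, we get $|\beta-e^\top D_n|\ge\sqrt R$ with probability at least $\frac14$. Lemma B.2 also bounds the mean negative part of $\log|\beta-e^\top D_n|$, uniformly in $n$.

Take $\Delta=\min\{\log(|w_n|/|w_0|),\log R\}-1$. By (9), $|w_n|/|w_0|\ge r_1|1/r-e^\top D_n^\eta|$. Compactness, (8) and Fatou's lemma give

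$$\liminf_{\eta\to0}\ \inf_{s:\,r\ge r_1}\mathbb E\Delta\ge\tfrac18\log R-C,$$

with $C$ independent of $R$. Fixing $R$ large completes the proof of the Claim.

**Step 5: almost sure growth.** Apply the Claim repeatedly, starting each horizon where the previous one ends. This gives stopping times $t_0=0<t_1<t_2<\cdots$ with bounded gaps. The strong law for martingales with $L^2$-bounded increments gives $\liminf_i\Phi(s_{t_i})/i\ge c\eta^q$.

The function $U$ is bounded. By (8) and Borel–Cantelli, the decrease of $\log|w_t|$ within a horizon is $O(\log t)$. Hence

$$\liminf_{t\to\infty}\tfrac1t\log|w_t|\ge c\eta^q\quad\text{almost surely}.$$

Since $w_t=(x_t-ux_{t-1})/(1-u)$, both lower bounds of the theorem follow.

**Step 6: the upper bound in Case I.** Let $0<p<\alpha$, and set $N_t=|w_t|^p+|b_t|^p$ and $S_t=\sum_kh_p(z_t^k)$. Subadditivity and (5) give

$$\mathbb EN_{t+1}\le\mathbb EN_t+C_2\eta^p\,\mathbb ES_t,\qquad\mathbb ES_{t+1}\le\kappa(p)\,\mathbb ES_t+C\,\mathbb EN_{t+1}.$$

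For small $\eta$, the quantity $V_t=N_t+2C_2\eta^pS_t/(1-\kappa(p))$ therefore satisfies $\mathbb EV_{t+1}\le(1+C\eta^p)\,\mathbb EV_t$. Since $|x_t|^p\le CV_t$, Markov's inequality and Borel–Cantelli give $\limsup_t\Lambda_t\le C\gamma^p$. ∎

## C Proof of Proposition 4.3

(a) Let $\mathcal K$ be the integral operator and $\psi(a)=|a|$. For $B=1$,

$$\|H_n\cdots H_1\|=|a_n||a_1|\prod_{j<n}|a_j^\top a_{j+1}|,$$

whose mean is $\langle\psi,\mathcal K^{n-1}\psi\rangle$. The operator is compact and self-adjoint with a nonnegative kernel. So $\|\mathcal K\|$ is an eigenvalue with a nonnegative eigenfunction. This eigenfunction vanishes wherever $\psi$ does, and hence is not orthogonal to $\psi$. Taking odd $n\to\infty$ gives $\rho_1=\|\mathcal K\|$.

(b) Use the norm $|y|_\Sigma=|\Sigma^{1/2}y|$. The Gaussian fourth-moment formula gives

$$\mathbb E|Hy|_\Sigma^2=\big(1+\tfrac1B\big)|\Sigma y|_\Sigma^2+\tfrac1B\|\Sigma\|_F^2\,|y|_\Sigma^2 .$$

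Iterating this yields the upper bound on $\rho_2$. The vector $Y=\Sigma^{1/2}Hy$ is a Gaussian polynomial of degree two, so hypercontractivity gives $\|Y\|_4\le3\|Y\|_2$. By Hölder's inequality, $\|Y\|_1\ge\|Y\|_2/9$. Hence $\mathbb E|Hy|_\Sigma\ge\|\Sigma\|_F|y|_\Sigma/(9\sqrt B)$. Iterating this, and recalling that $\rho_1\ge\lambda_{\max}$, gives the lower bound. ∎
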